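\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\uA}{\mathfrak{u}^{-}_{\cA}}
\newcommand{\uB}{\mathfrak{u}^{+}_{\cB}}
\newcommand{\Prb}{\mathbb{P}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intr}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{SCoRE sets: A short proof of the coverage theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SCoRE set theorem of Telschow, Ren and Schwartzman bounds the asymptotic
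probability that estimated excursion sets lie inside the true ones, simultaneously
over two arbitrary families of thresholds. We give a short proof that uses no
result on weak convergence other than the Portmanteau Theorem. It identifies the
limiting coverage from the assumed uniform limit theorem alone, without continuity
or compactness. The original lower bound follows exactly as stated. The original
upper bound is false as stated, because a continuity condition on which its proof
relies is missing from the hypotheses. We prove it under that condition, give a
counterexample without it, and characterize when it holds.
\end{abstract}

%========================================================================
\section{Introduction}
%========================================================================
Confidence statements about the region where an unknown function $\mu$ exceeds a
threshold were developed for densities by \citet{Mammen2013} and for asymptotically
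Gaussian random fields by \citet{Sommerfeld2018}. \citet{Telschow2023} extended them
to bounded functions on a metric space and to arbitrary families of threshold
functions, under the name Simultaneous COnfidence Region of Excursion (SCoRE) sets.
Their Theorem~1, which we call the \textit{SCoRE set theorem}, places the asymptotic
coverage probability between $\Prb[\fT(G)<q]$ and $\Prb[\fT(G)\le q]$. Here $G$ is the
weak limit of the standardized estimation error $G_N$, and $\fT$ is a supremum over the
points at which $\mu$ touches a threshold.

The original proof follows the supremum of $G_N$ over the points where $\mu$ is within
$\eta_N$ of a threshold, for a sequence $\eta_N$ tending to zero slowly. The process and
the index set then vary together. Handling this takes Hausdorff convergence of the
index sets, two lemmas on suprema over converging sets and the extended continuous
mapping theorem. The outcome is fed into a Metatheorem, which in turn rests on an
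inclusion lemma \citep[Lemmas 2, 5, 6 and Theorem 7]{Telschow2023}.

\paragraph{Our Contributions.}
We show that the index set never has to vary with $N$. The coverage event forces $G_N$
into a fixed closed set. Conversely, up to an event of vanishing probability, coverage
holds as soon as $G_N$ lies in a fixed open set. The two halves of the Portmanteau Theorem
then give matching bounds in terms of one functional $T_{0+}$
(Theorem~\ref{thm:exact}). This uses only the first of the four original assumptions.
The SCoRE set theorem (Theorem~\ref{thm:score}) follows by comparing $T_{0+}$ with $\fT$
path by path.

The comparison also reveals that the original statement needs a correction. Its upper
bound can fail even if all four assumptions hold (Proposition~\ref{prop:counter}).
We prove that bound under the continuity condition required by the original argument.
No generality is lost: in every model in which the original upper bound is true for
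all $q$, it is implied by Theorem~\ref{thm:exact} (Proposition~\ref{prop:iff}).

\paragraph{Connections to the Literature.}
Dividing the domain according to the distance between $\mu$ and the threshold is the
strategy of \citet{Sommerfeld2018}, where the width also shrinks with $N$. The three
cases in our lower bound are those of \citet[Lemma 2]{Telschow2023}, and we check them
directly. Rewriting inclusions of excursion sets as pointwise inequalities underlies the
inversion of confidence bands in \citet{Ren2022}. More recently,
\citet{Maullin2025} treated piecewise continuous limits, for which a uniform limit
theorem can fail, by generalizing the extended continuous mapping theorem. Their aim
is wider scope. We know of no earlier proof of the SCoRE set theorem that is shorter
than the original.

Functionals like $T_{0+}$ are not new. A limit of suprema over sets of near-maximizers
is the Hadamard directional derivative of the supremum, see
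\citet[Proposition 1]{Roemisch2004} and \citet[Theorem 2.1]{Carcamo2020}. Our deterministic
estimates parallel those in the proof of the latter theorem, and Corollaries 2.2 and 2.3 of that
article evaluate the derivative on compact spaces, much as we compare $T_{0+}$ with $\fT$.
We use none of these results. In particular we avoid the directional delta method,
which would bring back the extended continuous mapping theorem.

\paragraph{Organization of the Article.}
Section~\ref{scn:notation} fixes the notation. Section~\ref{scn:main} lists the assumptions
and states the results, and Section~\ref{scn:discussion} comments on their scope.
All proofs are in Appendix~\ref{app:proofs}. The proof of the SCoRE set theorem consists
of Appendices~\ref{app:exact} and~\ref{app:score}.

%========================================================================
\section{Notations and Definitions}\label{scn:notation}
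%========================================================================
Let $S$ be a metric space, with closure and interior denoted by $\cl$ and $\intr$.
We write $\cF(S)$ for the functions $S\to[-\infty,\infty]$ and $\ell^\infty(D)$ for the
bounded real functions on $D\subseteq S$, with the supremum norm $\Vert\cdot\Vert_\infty$.
By convention $\sup\emptyset=-\infty$ and $\ell^\infty(\emptyset)$ is the zero space.

On a probability space $(\Omega,\mathfrak{P},\Prb)$, inner and outer probabilities are
denoted by $\Prb_*$ and $\Prb^*$. Real-valued maps $X_N$ on $\Omega$ are
\textit{asymptotically tight} if for each $\epsilon>0$ there is an $M<\infty$ with
$\liminf_N\Prb_*[\,|X_N|\le M\,]\ge 1-\epsilon$. Weak convergence $X_N\rightsquigarrow X$ of
possibly nonmeasurable maps into a metric space, with a Borel measurable limit, is
as in \citet[Definition 1.3.3]{Vaart1996}. By the Portmanteau Theorem
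\citep[Theorem 1.3.4]{Vaart1996} it implies
\begin{align}
	\liminf_{N\to\infty}\Prb_*[X_N\in O]&\ge\Prb[X\in O]
		&&\text{for every open set } O,\label{eq:open}\\
	\limsup_{N\to\infty}\Prb^*[X_N\in C]&\le\Prb[X\in C]
		&&\text{for every closed set } C.\label{eq:closed}
\end{align}

Throughout, we fix a target function $\mu\in\ell^\infty(S)$, estimators
$\hat\mu_N:\Omega\to\ell^\infty(S)$ that need not be measurable, and two families of
thresholds $\cA,\cB\subseteq\cF(S)$.

\begin{definition}[\textbf{Excursion Sets}]
For $h\in\cF(S)$ put $\cU_h=\{s\in S\mid\mu(s)>h(s)\}$ and $\cL_h=\{s\in S\mid\mu(s)<h(s)\}$.
The corresponding sets for $\hat\mu_N$ are $\hat\cU_h$ and $\hat\cL_h$.
\end{definition}

\begin{definition}[\textbf{Thickened and Generalized Preimages}]
For $\eta\ge0$ put
\begin{align*}
	A_\eta&=\{\,s\in S\mid\exists a\in\cA:~0\le a(s)-\mu(s)\le\eta\,\},\\
	B_\eta&=\{\,s\in S\mid\exists b\in\cB:~0\le \mu(s)-b(s)\le\eta\,\}.
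\end{align*}
The \textit{generalized preimages} are $\uA=\bigcap_{\eta>0}\cl A_\eta$ and
$\uB=\bigcap_{\eta>0}\cl B_\eta$.
\end{definition}
In \citet{Telschow2023} the sets $A_\eta$, $B_\eta$, $A_0$ and $B_0$ are written
$\mu^{-1}_{\cA_{-\eta}}$, $\mu^{-1}_{\cB_{+\eta}}$, $\mu^{-1}_{\cA}$ and $\mu^{-1}_{\cB}$.

%========================================================================
\section{The Asymptotic Coverage of SCoRE Sets}\label{scn:main}
%========================================================================
Fix $\tilde\eta>0$, positive numbers $\tau_N\to0$ and a function $\sigma$ on $S$ with
$0<\mathfrak{o}<\sigma<\mathfrak{O}<\infty$ for constants $\mathfrak{o},\mathfrak{O}$. Set
\begin{equation*}
	G_N=\frac{\hat\mu_N-\mu}{\tau_N\sigma}\,,\qquad
	D=\cl A_{\tilde\eta}\cup\cl B_{\tilde\eta}\,.
\end{equation*}
We use the same symbol for $G_N$ and its restriction to $D$. For $q\in\mathbb{R}$ the
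\textit{coverage event} is
\begin{equation*}
	E_N(q)=\Big\{\,\forall a\in\cA\;\forall b\in\cB:~
		\hat\cU_{a+q\tau_N\sigma}\subseteq\cU_a~\wedge~
		\hat\cL_{b-q\tau_N\sigma}\subseteq\cL_b\,\Big\}.
\end{equation*}
For $f\in\ell^\infty(D)$ and $0\le\eta\le\tilde\eta$ define
\begin{gather*}
	T_\eta(f)=\max\Big\{\sup_{A_\eta}f,~\sup_{B_\eta}(-f)\Big\},\qquad
	T_{0+}(f)=\inf_{0<\eta\le\tilde\eta}T_\eta(f),\\
	\fT(f)=\max\Big\{\sup_{\uA}f,~\sup_{\uB}(-f)\Big\}.
\end{gather*}
The last functional is the $\fT_{\cA,\cB}$ of the original theorem. Note that $T_\eta$ is
nondecreasing in $\eta$. Each of these functionals $T$ has values in $[-\infty,\infty)$ and
satisfies $T(f)\le T(g)+\Vert f-g\Vert_\infty$. Hence $\{T<q\}$ is open and $\{T\le q\}$ is
closed in $\ell^\infty(D)$.

\subsection{Assumptions}
The four assumptions of \citet{Telschow2023} are as follows.
\begin{itemize}[leftmargin=1.4cm]
	\item[\textbf{(A1)}]
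	(i) $G_N\rightsquigarrow G$ in $\ell^\infty(D)$ for a tight, Borel measurable $G$.

	(ii) There are $K>0$ and maps $Z_N:\Omega\to\ell^\infty(S)$ such that
	$\inf_{S}\tau_N^{-1}Z_N$ is asymptotically tight and, with inner probability one,
	\begin{equation}\label{eq:far}
		\big(\hat\mu_N(s)-c(s)\big)\,{\rm sgn}\big(\mu(s)-c(s)\big)
		\ge\sigma(s)\big(K+Z_N(s)\big)
	\end{equation}
	for all $c\in\cA$, $s\notin\cl A_{\tilde\eta}$ and for all $c\in\cB$,
	$s\notin\cl B_{\tilde\eta}$.\footnote{In their Definition 7 the inequality for $\cB$ is
	misprinted with $a$ in place of $b$.}
	\item[\textbf{(A2)}] The restrictions of $G$ and $G_N$ to
	$(\cl A_{\tilde\eta}\setminus\intr\uA)\cup(\cl B_{\tilde\eta}\setminus\intr\uB)$
	are almost surely continuous.
	\item[\textbf{(A3)}] The sets $\cl A_{\tilde\eta}$ and $\cl B_{\tilde\eta}$ are compact.
	\item[\textbf{(A4)}] $\cl A_0=\uA$ and $\cl B_0=\uB$.
\end{itemize}
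The upper bound involves one further condition, which is void if $A_0$ and $B_0$ are closed.
\begin{itemize}[leftmargin=1.4cm]
	\item[\textbf{(C)}] For each $H\in\{A_0,B_0\}$, with outer probability one, the restriction
	of $G$ to $\cl H$ is continuous at all points of $\cl H\setminus H$.
	Alternatively, this holds for every $G_N$ in place of $G$.
\end{itemize}
\begin{remark}
The original upper bound is deduced from part 3 of the Metatheorem
\citep[Theorem 7]{Telschow2023}. For the supremum there to run over $\cl A_0$ and $\cl B_0$,
its Assumption \textbf{(M4)} must hold with $W_\cA=\cl A_0\setminus A_0$ and
$W_\cB=\cl B_0\setminus B_0$. That assumption then includes \textbf{(C)} for the $G_N$.
So \textbf{(C)} asks for nothing beyond what the original argument needs.
\end{remark}

\subsection{Two Asymptotic SCoRE Set Theorems}
The first theorem needs neither continuity nor compactness.
\begin{theorem}\label{thm:exact}
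Assume {\rm\textbf{(A1)}} and let $q\in\mathbb{R}$. Then
\begin{equation*}
\begin{split}
	\Prb\big[T_{0+}(G)<q\big]
	&\le\liminf_{N\to\infty}\Prb_*\big[E_N(q)\big]\\
	&\le\limsup_{N\to\infty}\Prb^*\big[E_N(q)\big]
	\le\Prb\big[T_{0+}(G)\le q\big].
\end{split}
\end{equation*}
\end{theorem}
In particular, the coverage probability converges for all but countably many $q$.
Parts (a) and (b) of the next result are the SCoRE set theorem, with \textbf{(C)} made explicit.
\begin{theorem}\label{thm:score}
Assume {\rm\textbf{(A1)}} and let $q\in\mathbb{R}$.
\begin{itemize}
	\item[(a)] Under {\rm\textbf{(A2)}} and {\rm\textbf{(A3)}},
	\begin{equation}\label{eq:lower}
		\liminf_{N\to\infty}\Prb_*\big[E_N(q)\big]\ge\Prb\big[\fT(G)<q\big].
	\end{equation}
	\item[(b)] Under {\rm\textbf{(A4)}} and {\rm\textbf{(C)}},
	\begin{equation}\label{eq:upper}
		\limsup_{N\to\infty}\Prb^*\big[E_N(q)\big]\le\Prb\big[\fT(G)\le q\big].
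	\end{equation}
	\item[(c)] If $G$ is almost surely continuous on $D$, then \eqref{eq:upper} holds without
	{\rm\textbf{(A4)}}.
\end{itemize}
\end{theorem}
\begin{remark}
Since $T_0\le T_{0+}$, Theorem~\ref{thm:exact} contains the general upper bound
$\Prb[T_0(G)\le q]$ of \citet[Remark 9]{Telschow2023}. If $\cA=\cB=\cF(S)$, then
$A_\eta=B_\eta=S$ and $T_{0+}(G)=\Vert G\Vert_\infty$. This gives their Corollary~1 on
confidence bands for every $S$, compact or not.
\end{remark}

\subsection{The Exact Range of the Upper Bound}
The original statement asserts \eqref{eq:upper} under \textbf{(A1)} and \textbf{(A4)} alone.
This fails even for a continuous target, constant thresholds and Gaussian errors.
\begin{proposition}\label{prop:counter}
Let $S=[0,1]$, $\mu(s)=s$, $\sigma\equiv1$, and let $\cA=\cB$ consist of the constant functions
with values in $[0,1)$. Let $\hat\mu_N=\mu+\tau_N\xi\mathbf{1}_{\{1\}}$, where $\xi$ is standard
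normal with distribution function $\Phi$. Then {\rm\textbf{(A1)}}--{\rm\textbf{(A4)}} hold,
but for all $q>0$ and all $N$,
\begin{equation*}
	\Prb\big[E_N(q)\big]=\Phi(q)>2\Phi(q)-1=\Prb\big[\fT(G)\le q\big].
\end{equation*}
\end{proposition}
In this example $T_0(G)=0$, $T_{0+}(G)=\max\{0,-\xi\}$ and $\fT(G)=|\xi|$, so only $T_{0+}$
gives the correct limit. The last result shows that Theorem~\ref{thm:exact} covers every
model in which the original upper bound is valid.
\begin{proposition}\label{prop:iff}
Assume {\rm\textbf{(A1)}}. Then \eqref{eq:upper} holds for all $q\in\mathbb{R}$ if and only if
\begin{equation}\label{eq:order}
	\Prb\big[T_{0+}(G)\le q\big]\le\Prb\big[\fT(G)\le q\big]\quad\text{for all }q\in\mathbb{R}.
\end{equation}
Under {\rm\textbf{(A2)}} and {\rm\textbf{(A3)}} this is equivalent to $T_{0+}(G)=\fT(G)$
almost surely.
\end{proposition}

%========================================================================
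\section{Discussion}\label{scn:discussion}
%========================================================================
The proof separates probability from topology. Assumption \textbf{(A1)} determines the
limiting coverage. The remaining assumptions serve only to express it as a supremum over
the generalized preimages. As a result no rate $\eta_N$ has to be chosen, no Hausdorff
distance appears, and empty preimages need no separate argument. The tightness of $G$ in
\textbf{(A1)} and the continuity of $G_N$ in \textbf{(A2)} are never used.

We have not treated estimators that violate \textbf{(A1)}, for which the Metatheorem of
\citet{Telschow2023} and the theory of \citet{Maullin2025} are designed. Nor have we
considered how to estimate the quantiles of $T_{0+}(G)$ from data.

%========================================================================
%========================================================================
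\appendix
\section{Proofs of the Results in Section \ref{scn:main}}\label{app:proofs}
%========================================================================

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
\begin{proof}
The inclusion $\hat\cU_{a+q\tau_N\sigma}\subseteq\cU_a$ says that
$\hat\mu_N\le a+q\tau_N\sigma$ wherever $\mu\le a$, and similarly for $b$.
Thus $E_N(q)$ occurs if and only if, for all $s\in S$, $a\in\cA$ and $b\in\cB$,
\begin{align}
	G_N(s)&\le q+\frac{a(s)-\mu(s)}{\tau_N\sigma(s)}
		&&\text{whenever }a(s)\ge\mu(s),\label{eq:a}\\
	-G_N(s)&\le q+\frac{\mu(s)-b(s)}{\tau_N\sigma(s)}
		&&\text{whenever }b(s)\le\mu(s).\label{eq:b}
\end{align}

\emph{Upper bound.}
On $E_N(q)$ these inequalities give $T_\eta(G_N)\le q+\eta/(\tau_N\mathfrak{o})$ for every
$\eta\in(0,\tilde\eta]$. Letting $\eta\downarrow0$ with $N$ fixed yields $T_{0+}(G_N)\le q$.
Now apply \eqref{eq:closed} to the closed set $\{T_{0+}\le q\}$.

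\emph{Lower bound.}
Since $\inf_S\tau_N^{-1}Z_N$ is asymptotically tight and $K/\tau_N\to\infty$, there are
measurable sets $F_N$ with $\Prb[F_N]\to1$ on which \eqref{eq:far} holds and
$K+\inf_S Z_N\ge-q\tau_N$. Fix $\eta\in(0,\tilde\eta]$ and consider the open set
\begin{equation*}
	O_\eta=\big\{\,f\in\ell^\infty(D)\mid T_\eta(f)<q,~\Vert f\Vert_\infty<1/\eta\,\big\}.
\end{equation*}
Let $N$ be so large that $1/\eta\le q+\eta/(\tau_N\mathfrak{O})$. On $F_N\cap\{G_N\in O_\eta\}$
we check \eqref{eq:a} for given $s\in S$ and $a\in\cA$ with $a(s)\ge\mu(s)$.
\begin{itemize}
	\item If $s\in A_\eta$, then $G_N(s)<q$.
	\item If $s\in D\setminus A_\eta$, then $a(s)-\mu(s)>\eta$, so the right-hand side of
	\eqref{eq:a} is at least $1/\eta>G_N(s)$.
	\item If $s\notin D$, then $a(s)>\mu(s)$, so \eqref{eq:far} gives
	$a(s)-\hat\mu_N(s)\ge-q\tau_N\sigma(s)$, which is \eqref{eq:a}.
\end{itemize}
The same three cases, with $B_\eta$, $-G_N$ and $\mu-b$, give \eqref{eq:b}. Hence
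$F_N\cap\{G_N\in O_\eta\}\subseteq E_N(q)$, and \eqref{eq:open} yields
\begin{equation*}
	\liminf_{N\to\infty}\Prb_*[E_N(q)]
	\ge\liminf_{N\to\infty}\big(\Prb_*[G_N\in O_\eta]-\Prb[\Omega\setminus F_N]\big)
	\ge\Prb[G\in O_\eta].
\end{equation*}
As $\eta\downarrow0$ the sets $O_\eta$ increase to $\{T_{0+}<q\}$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:score}}\label{app:score}
\begin{proof}
By Theorem~\ref{thm:exact} it suffices to show that, almost surely, $T_{0+}(G)\le\fT(G)$ in (a)
and $\fT(G)\le T_{0+}(G)$ in (b) and (c).

(a) Let $f$ be a path of $G$ with the continuity in \textbf{(A2)}, and let $r>\fT(f)$ be real.
The set $Y=\{s\in\cl A_{\tilde\eta}\mid f(s)\ge r\}$ misses $\uA$. It therefore lies in
$\cl A_{\tilde\eta}\setminus\intr\uA$, which is compact by \textbf{(A3)} and on which $f$ is
continuous. So $Y$ is compact. The closed sets $\cl A_\eta$ decrease to $\uA$, hence one of
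them misses $Y$. Thus $f<r$ on $A_\eta$ for all small $\eta$, and likewise $-f<r$ on $B_\eta$.
This gives $T_{0+}(f)\le r$, and we let $r\downarrow\fT(f)$.

(b) The set $\{f\in\ell^\infty(D)\mid\sup_{\cl A_0}f=\sup_{A_0}f\}$ is closed and contains every
path with the continuity in \textbf{(C)} for $H=A_0$. So it contains $G$ almost surely: directly
if \textbf{(C)} is assumed for $G$, and by \eqref{eq:closed} if it is assumed for the $G_N$.
The same applies to $-G$ and $B_0$. By \textbf{(A4)}, $\fT(G)=T_0(G)\le T_{0+}(G)$ almost surely.

(c) If $f$ is continuous on $D$ and $0<\eta\le\tilde\eta$, then
$\sup_{\uA}f\le\sup_{\cl A_\eta}f=\sup_{A_\eta}f$, and likewise for $-f$ and $B_\eta$.
Hence $\fT(f)\le T_{0+}(f)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}
\begin{proof}
Here $A_0=B_0=[0,1)$, so $\cl A_\eta=\cl B_\eta=\uA=\uB=S$ for all $\eta\ge0$. Therefore
\textbf{(A3)} and \textbf{(A4)} hold, while \textbf{(A1)}(ii) and \textbf{(A2)} are conditions on
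the empty set. Also $G_N=G=\xi\mathbf{1}_{\{1\}}$ is a continuous image of $\xi$, hence tight and
Borel measurable. This gives \textbf{(A1)}(i) and $\fT(G)=|\xi|$.

Let $q>0$. For $s<1$ we have $G_N(s)=0$, so \eqref{eq:a} and \eqref{eq:b} hold. At $s=1$ no
$a\in\cA$ satisfies $a\ge\mu(1)$, and \eqref{eq:b} requires $-\xi\le q+(1-b)/\tau_N$ for all
$b\in[0,1)$. Thus $E_N(q)=\{\xi\ge-q\}$, which has probability $\Phi(q)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:iff}}
\begin{proof}
By Theorem~\ref{thm:exact}, \eqref{eq:order} implies \eqref{eq:upper}. Conversely, suppose that
\eqref{eq:upper} holds at every level. For $r>q$, Theorem~\ref{thm:exact} gives
\begin{equation*}
	\Prb[T_{0+}(G)\le q]\le\Prb[T_{0+}(G)<r]
	\le\liminf_{N\to\infty}\Prb_*[E_N(r)]\le\Prb[\fT(G)\le r],
\end{equation*}
and letting $r\downarrow q$ yields \eqref{eq:order}.

Under \textbf{(A2)} and \textbf{(A3)} we showed in Appendix~\ref{app:score} that
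$T_{0+}(G)\le\fT(G)$ almost surely. Then \eqref{eq:order} gives
$\Prb[T_{0+}(G)\le q<\fT(G)]=0$ for every rational $q$, so $T_{0+}(G)=\fT(G)$ almost surely.
The reverse implication is immediate.
\end{proof}

\end{document}
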